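# Minimax Optimal Sequential Randomization with Arbitrary Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study randomized experiments in which $n$ units with $d$-dimensional covariates arrive one at a time and must be assigned to treatment or control immediately. The regret of a design is the excess variance of the unadjusted estimator, suitably scaled, over an oracle that subtracts the best linear fit of the outcomes. We propose LewisCoin, a parameter-free and affine-invariant design that uses $O(d^2)$ operations per unit. For bounded outcomes and every sequence of integer covariates of magnitude at most $N$, its regret is $O(\sqrt{nd\log(2dN)})$. No condition is placed on leverage scores, conditioning or regression coefficients. A matching lower bound shows that the minimax regret is $\Theta(\min\{n,\sqrt{nd\log N}\})$ for $N\ge d\ge2$, up to absolute constants. In contrast, it is $\widetilde\Theta(d)$ when all covariates are known in advance. The analysis combines a forward–backward martingale decomposition of a reversible biased coin with a count of large elliptical potentials.

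## 1. Introduction

Randomized experiments are the standard way to evaluate drugs, policies and machine learning systems. Their precision improves when the treatment and control groups have similar covariates. When all units are known in advance, the Gram–Schmidt Walk design of Harshaw et al. (2024) quantifies the gain: the variance of the estimator is bounded by the loss of a ridge regression that the experimenter never runs.

In A/B tests and clinical trials, however, units arrive sequentially. The classical theory of this setting assumes i.i.d. covariates. Designs based on online discrepancy minimization allow arbitrary sequences (Arbour et al., 2022), but their guarantees multiply the regression loss by a factor larger than one. They also depend on a normalization of the covariates that must be fixed before any covariate is seen. This leaves a basic question:

*How closely can a sequential design approach the variance of oracle linear adjustment on an arbitrary covariate sequence?*

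We answer this question, as shown in Table 1.

**Table 1.** Bounds on the scaled variance $\mathbb E(z^\top\mu)^2$. RSS is the oracle value and $L_\phi\ge\mathrm{RSS}$ is the ridge loss in (2). Our bounds take $\|\mu\|_\infty\le1$ and $n\ge d\log(2N)$. A dagger marks designs that need a known bound on the covariate norms.

| Design | Variance |
|---|---|
| *Sequential* | |
| Independent fair coins | $\lVert\mu\rVert_2^2$ |
| Arbour et al. (2022)† | $O(\log n)\cdot L_\phi$ |
| Kulkarni et al. (2024)†, via Section 4.1 | $O(1)\cdot L_\phi$ |
| LewisCoin (**this paper**) | $\mathrm{RSS}+O(\sqrt{nd\log(2dN)})$ |
| Lower bound (**this paper**) | $\mathrm{RSS}+\Omega(\sqrt{nd\log(2N)})$ |
| *Offline* | |
| Harshaw et al. (2024) | $L_\phi$ |
| Theorem 6.5 (**this paper**) | $\mathrm{RSS}+O(d\log(2en/d))$ |

We make three contributions.

- We give a sequential design whose assignment vector satisfies $\mathrm{Cov}(z)\preceq I-\Pi+7\,\mathrm{diag}(w)$. Here $\Pi$ is the hat matrix of the final covariates and $w$ is an explicit weight vector. The coefficient of the oracle term $I-\Pi$ is exactly one.
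- We bound the total weight, which yields the regret in Table 1. We also obtain a bound for exchangeable real covariates without moment assumptions, and a Bernstein-type tail bound.
- We prove a matching lower bound, including the factor $\sqrt{\log N}$. An offline design avoids both this factor and the $\sqrt n$ growth, so both are costs of sequential arrival.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\sigma(v)=1/(1+e^{-v})$. For a positive semidefinite $M$, $M^+$ is its pseudoinverse and $\mathrm{pdet}\,M$ is the product of its nonzero eigenvalues, with $\mathrm{pdet}\,0=1$. The symbols $O,\Omega,\Theta$ hide absolute constants, and $\widetilde\Theta$ also hides logarithms.

## 2. Related Work

**Covariate-Adaptive Randomization.** Biased coins go back to Efron (1971), and Atkinson (1982) gave an affine-invariant version with covariates. Bhat et al. (2020), Ma et al. (2024) and Li and Simchi-Levi (2026) analyze sequential designs under stochastic arrivals. Zhao and Zhou (2022) allow adversarial arrivals and control a nonparametric matching discrepancy. Chen et al. (2025) study a different protocol, in which outcomes are observed along the way and the estimator is adjusted.

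**Discrepancy-Based Designs.** Harshaw et al. (2024) introduced the ridge-loss guarantee. The closest work to ours is Arbour et al. (2022), who obtain a sequential version from the self-balancing walk of Alweiss et al. (2021). Kulkarni et al. (2024) show that online signings with $O(1)$-subgaussian sums exist. We use the idea of Liu et al. (2022) of a $\{0,\pm1\}$-valued walk that preserves a Gaussian law exactly.

**Elliptical Potentials.** Our weights are square roots of an online form of $\ell_4$ Lewis weights (Cohen and Peng, 2015; Woodruff and Yasuda, 2023). To bound them we count large potentials. Hu et al. (2022) use such a count at an arbitrary threshold, extending Exercise 19.3 of Lattimore and Szepesvári (2020). We prove a scale-free count using the bucketing argument of Russo and Van Roy (2013) and the pseudodeterminant argument of Woodruff and Yasuda (2022).

## 3. Preliminaries

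Unit $t\in[n]$ has a covariate $x_t\in\mathbb R^d$ and potential outcomes $y_t(1),y_t(-1)$. These are arbitrary, but fixed before the experiment. Let $X$ be the matrix with rows $x_t^\top$, and let $\Pi$ be the orthogonal projection onto its column space.

**Experimental Protocol.** At time $t$, a sequential design sees $x_t$ and draws $z_t\in\{\pm1\}$ using $x_1,\dots,x_t$ and private randomness. It does not see outcomes. The average effect $\frac1n\sum_t(y_t(1)-y_t(-1))$ is estimated by the Horvitz–Thompson estimator $\frac2n\sum_tz_ty_t(z_t)$. Its error equals
$$\frac2n\,z^\top\mu,\qquad \mu_t=\frac{y_t(1)+y_t(-1)}2 .$$

Independent coins give $\mathbb E(z^\top\mu)^2=\|\mu\|_2^2$. An oracle that subtracts the best linear fit reduces this to
$$\mathrm{RSS}(\mu)=\min_{\beta\in\mathbb R^d}\|\mu-X\beta\|_2^2=\mu^\top(I-\Pi)\mu .$$
The regret of a design is
$$\mathrm{Reg}(X)=\max_{\|\mu\|_\infty\le1}\left\{\mathbb E(z^\top\mu)^2-\mathrm{RSS}(\mu)\right\}.\tag{1}$$
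Regret $o(n)$ means that the mean squared error exceeds the oracle's by $o(1/n)$, uniformly over bounded outcomes.

**Definition 3.1 (Eluder Length).** A sequence $v_1,\dots,v_k$ is *eluding* if $v_jv_j^\top\not\preceq\sum_{i<j}v_iv_i^\top$ for every $j$. The eluder length $m(X)$ is the length of the longest eluding subsequence of $x_1,\dots,x_n$.

Invertible linear maps of the covariates preserve $\Pi$ and $m(X)$. Our results for integer covariates therefore cover any fixed-precision data.

## 4. Covariate Balancing in Sequential Experiments

### 4.1 Balancing by Vector Discrepancy

Suppose $\|x_t\|_2\le\rho$ for all $t$, and fix $\phi\in(0,1)$. The existing approach signs the augmented vectors $(\sqrt\phi\,e_t,\sqrt{1-\phi}\,x_t/\rho)$, which have norm at most one. If their signed sum has second-moment matrix at most $CI$, then $\mathbb E(z^\top\mu)^2\le CL_\phi$, where
$$L_\phi=\min_\beta\left\{\frac{\|\mu-X\beta\|_2^2}{\phi}+\frac{\rho^2\|\beta\|_2^2}{1-\phi}\right\}.\tag{2}$$

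### 4.2 Barriers to Minimax Optimality

**Inflation of the Residual.** RSS is typically of order $n$. Any fixed $C>1$ then gives only a linear regret bound.

**A Single Norm for All Units.** Even $C=1$ is insufficient. Take $d=1$, $X=(\sqrt n,1,\dots,1)^\top$ and $\mu=(1,\dots,1)^\top$. Then $\mathrm{RSS}=(\frac12+o(1))n$, whereas every $\phi$ gives
$$L_\phi\ge\min_\beta\big(\|\mu-X\beta\|_2+\sqrt n|\beta|\big)^2\ge n-1.$$
Rescaling the covariate does not change this. One high-leverage unit removes essentially the whole gain from (2).

## 5. Optimal Balancing for Sequential Experiments

**Algorithm 1 (LewisCoin).** Set $B_0=0$ and $S_0=0$. For $t=1,2,\dots$:

1. Receive $x_t$. If $x_t\notin\mathrm{range}(B_{t-1})$, set $w_t=1$. Otherwise set $h_t=x_t^\top B_{t-1}^+x_t$ and $w_t=2h_t/(1+\sqrt{1+4h_t^2})$.
2. Set $B_t=B_{t-1}+w_tx_tx_t^\top$.
3. Draw $g_t\sim\mathcal N(0,1)$. Set $S_t^-=S_{t-1}+\sqrt{w_t/8}\,g_tx_t$ and $u_t=8x_t^\top B_t^+S_t^-$.
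4. Draw $J_t\sim\mathrm{Bernoulli}(q_t)$, where $q_t=\min\{1,4w_t\}$.
5. If $J_t=1$, set $\zeta_t=0$. Otherwise draw $\zeta_t\in\{0,\pm1\}$, giving $\pm1$ probability $p_t^\pm(u_t)$, where $p_t^\pm(u)=\sigma(\mp u-4w_t)$.
6. Set $S_t=S_t^-+\zeta_tx_t$.
7. Draw a fair sign $\eta_t$. Assign $z_t=\zeta_t$ if $\zeta_t\ne0$, and $z_t=\eta_t$ otherwise.

Each draw uses fresh randomness.

### 5.1 Self-Consistent Weights

The weights are deterministic given $X$, and they satisfy
$$w_t=x_t^\top B_t^+x_t\in[0,1].\tag{3}$$
Indeed, the quadratic form equals $1/w_t$ when the rank increases, and $h_t/(1+w_th_t)$ otherwise. Step 1 solves the resulting equation.

Equation (3) balances two costs. Adding weight to $B_t$ permits more covariate imbalance. A large potential $x_t^\top B_t^+x_t$ forces a strongly biased coin, which inflates the residual variance. The rule makes the two costs comparable for each unit.

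Both $w_t$ and $u_t$ are invariant under invertible linear maps of the covariates. With an intercept, the design is therefore affine invariant.

### 5.2 Reversible Biased Coin

The vector $S_t$ is a perturbed covariate imbalance, and Step 5 pushes it toward zero with the logistic rule of Barker (1965). Since $\sigma(u)+\sigma(-u)=1$ and $0\le\sigma'\le1/4$,
$$1-2w_t\le p_t^+(u)+p_t^-(u)\le1.\tag{4}$$
Thus Step 5 is well defined. Step 4 occasionally leaves a unit out of the balancing. This offsets the residual inflation, even when residuals are large.

## 6. Main Results

### 6.1 Statistical Complexity

Let $\Sigma_t=\sum_{s\le t}x_sx_s^\top$ and $\Gamma=\sum_{t\le n}x_t^\top\Sigma_t^+x_t$.

**Theorem 6.1 (Regret Upper Bound).** *For every $n$ and every $X\in\mathbb R^{n\times d}$, LewisCoin satisfies $\mathbb Ez=0$ and*
$$\mathbb E\,zz^\top\preceq I-\Pi+7\,\mathrm{diag}(w_1,\dots,w_n).\tag{5}$$
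*Moreover:*

*(a) $\mathrm{Reg}(X)\le21\sqrt{n\,m(X)}$.*

*(b) If $X$ has integer entries of magnitude at most $N$, where $N\ge1$, then $\mathrm{Reg}(X)\le21\min\{n,\sqrt{2nd\log_2(8dN^2)}\}$.*

*(c) Every $\mu\in\mathbb R^n$ satisfies $\mathbb E(z^\top\mu)^2\le\mathrm{RSS}(\mu)+14\sqrt\Gamma\,\|\mu\|_4^2$.*

*(d) If the rows of $X$ are random and exchangeable and $n\ge d$, then $\mathbb E\,\mathrm{Reg}(X)\le14\sqrt{nd\log(en/d)}$.*

*Proof Sketch.* Write $\mu=X\beta+r$. We express $z^\top\mu$ as the average of a forward and a backward martingale. Each has second moment at most
$$\underbrace{\sum_t(1-w_t)r_t^2}_{\text{residuals}}+\underbrace{\frac12\sum_tw_t(x_t^\top\beta)^2}_{\text{imbalance}}+\underbrace{6\sum_tw_t\mu_t^2}_{\text{fair signs}}.$$
Since $\frac12(x_t^\top\beta)^2\le\mu_t^2+r_t^2$, the terms $w_tr_t^2$ cancel and (5) follows. Lemma 7.3 then bounds the weights. Appendix B contains the complete proof.

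**Remark 6.2.** LewisCoin needs neither $n$ nor $N$, and the theorem applies to every fixed prefix. Inequality (5) also controls the Mahalanobis imbalance:
$$\mathbb E\,z^\top\Pi z\le21\sqrt{n\,m(X)}\,\max_t\Pi_{tt}.$$
Independent coins give $\mathrm{rank}(X)$.

**Theorem 6.3 (Tail Bound).** *Fix $\mu$ with $\|\mu\|_\infty\le1$ and any $\beta$. Let $r=\mu-X\beta$ and $V=\|r\|_2^2+\sum_tw_t(6r_t^2+12\mu_t^2)$. For every $L>0$, LewisCoin satisfies*
$$\mathbb P\big(|z^\top\mu|>\sqrt{2VL}+L\big)\le2e^{-L}.$$

**Lower Bound.** The next result applies even to designs that know $n,d,N$ and $m$. It is proved in Appendix C.

**Theorem 6.4.** *Let $d\ge2$ and $N\ge1$, and let $m$ be an integer with*
$$1\le m\le\min\{n/4,\ \lfloor d/2\rfloor(1+\lfloor\log_2N\rfloor)\}.$$
*For every sequential design there is an integer matrix $X$, with entries of magnitude at most $N$ and $m(X)\le m$, such that $\mathrm{Reg}(X)\ge\sqrt{nm}/288$.*

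Take the largest admissible $m$ and combine this with Theorem 6.1(b). For $n\ge4$ and $N\ge d\ge2$, we obtain
$$\inf_{\text{sequential designs}}\ \max_{X\in\{-N,\dots,N\}^{n\times d}}\mathrm{Reg}(X)=\Theta\Big(\min\big\{n,\sqrt{nd\log N}\big\}\Big).$$
For $N<d$, the two bounds differ by at most a factor $O(\sqrt{\log d})$. Taking $N=2^n$ shows that unlimited precision forces linear regret already for $d=2$.

Designs that see $X$ in advance can do much better, as we prove in Appendix D.

**Theorem 6.5 (Offline Regret).** *Let $n\ge d$. For every $X\in\mathbb R^{n\times d}$ there is a mean-zero distribution on $\{\pm1\}^n$ with $\mathrm{Reg}(X)\le2d\log(2en/d)$. For some $X$ with entries in $\{0,1\}$, every distribution has $\mathrm{Reg}(X)\ge d$.*

### 6.2 Space and Computational Complexities

LewisCoin stores $S_t$, an orthonormal basis of $\mathrm{range}(B_t)$, and the inverse of $B_t$ in that basis. This takes $O(d^2)$ space. Each unit requires a rank-one update, or a block-inverse update when the rank grows. The cost is $O(d^2)$ real arithmetic operations and $O(1)$ random draws.

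## 7. Mechanism Towards Minimax Optimality

We now state the three tools behind Theorem 6.1. Their proofs are in Appendix A.

### 7.1 Lifting to a Stationary Chain

The matrix $B_t$ changes with time, but the process becomes stationary in a larger space. Let $A_t\in\mathbb R^{d\times n}$ have $s$-th column $\sqrt{w_s/8}\,x_s$ for $s\le t$, and zero otherwise. Define
$$a_t=8A_t^\top B_t^+x_t,\qquad G_0=(g_1,\dots,g_n)^\top,\qquad G_t=G_{t-1}+\zeta_ta_t.$$

**Lemma 7.1 (Reversibility).** *We have $\|a_t\|_2^2=8w_t$, $A_na_t=x_t$ and $u_t=a_t^\top G_{t-1}$. Moreover, $G_t\sim\mathcal N(0,I_n)$ and*
$$(G_{t-1},J_t,\zeta_t,\eta_t)\overset{d}{=}(G_t,J_t,-\zeta_t,-\eta_t).\tag{6}$$

### 7.2 Forward–Backward Decomposition with a Correction Term

Define the forward and backward filtrations as follows. Let $\mathcal F_t$ be generated by $G_0$ and $(J_s,\zeta_s,\eta_s)_{s\le t}$. Let $\mathcal B_t$ be generated by $G_n$ and $(J_s,\zeta_s,\eta_s)_{s>t}$.

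Splitting a reversible process into forward and backward martingales is due to Lyons and Zheng (1988); see Naor et al. (2006) for discrete time. Our kernels and coefficients vary with $t$, so we need an exact split at each step. The event $J_t=1$ lets us construct one.

**Lemma 7.2.** *There is a function $\Xi_t$ of $(G_{t-1},J_t,\zeta_t)$, unchanged by the substitution in (6), such that $D_t=\zeta_t+\Xi_t$ and $\widetilde D_t=\zeta_t-\Xi_t$ satisfy:*

*(i) $\mathbb E[D_t\mid\mathcal F_{t-1}]=0$ and $\mathbb E[\widetilde D_t\mid\mathcal B_t]=0$.*

*(ii) $\mathbb ED_t^2=\mathbb E\widetilde D_t^2\le1-w_t$, and $\mathbb P(\zeta_t=0\mid\mathcal F_{t-1})\le6w_t$.*

*(iii) Given $\mathcal F_{t-1}$, $D_t$ lies in an interval of length $2+4w_t$. Also $|D_t|\le1$ when $\zeta_t=0$.*

### 7.3 Scarcity of Large Weights

**Lemma 7.3.** *The following hold.*

*(i) For every integer $k\ge1$, at most $k\,m(X)$ weights exceed $k^{-1/2}$. Hence $\sum_tw_t\le3\sqrt{n\,m(X)}$.*

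*(ii) For integer entries of magnitude at most $N$, $m(X)\le2d\log_2(8dN^2)$.*

*(iii) $\sum_tw_t^2\le4\Gamma$.*

The count in (i) is what makes the rate tight. Part (iii) alone would lose a factor $\sqrt{\log n}$, even for a constant covariate.

## 8. Conclusion

LewisCoin approaches oracle linear adjustment at the minimax rate, without tuning and without a model for the covariates. Sequential arrival raises the regret from $\widetilde\Theta(d)$ to $\Theta(\min\{n,\sqrt{nd\log N}\})$ for $N\ge d\ge2$. Unequal treatment probabilities, and the exact logarithmic factors for $N<d$ and for offline designs, remain open.

# Appendices

Appendix A proves the lemmas of Section 7. Appendix B derives the variance and tail bounds. Appendix C proves the sequential lower bound, and Appendix D treats offline designs.

## A. Proofs of the Technical Lemmas

### A.1 Proof of Lemma 7.1

We have $A_tA_t^\top=B_t/8$ and $x_t\in\mathrm{range}(B_t)$. With (3), this gives $\|a_t\|_2^2=8w_t$ and $A_ta_t=x_t$. The vector $a_t$ is supported on $[t]$, so $A_na_t=x_t$ as well.

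The $t$-th coordinate of $G_{t-1}$ is still $g_t$. Induction therefore gives $S_t^-=A_tG_{t-1}$ and $S_t=A_tG_t$. Hence $u_t=a_t^\top G_{t-1}$.

Suppose $G_{t-1}$ has the standard Gaussian density $\varphi$, as it does for $t=1$. Fix $g\in\mathbb R^n$ and put $v=a_t^\top g+4w_t$. The density of $(G_{t-1},J_t,\zeta_t)$ at $(g,0,1)$ is
$$(1-q_t)\,\varphi(g)\,\sigma(-v).$$
The density of $(G_t,J_t,-\zeta_t)$ at the same point is
$$(1-q_t)\,\varphi(g+a_t)\,p_t^-(a_t^\top g+8w_t)=(1-q_t)\,\varphi(g)\,e^{-v}\sigma(v).$$
These agree because $e^{-v}\sigma(v)=\sigma(-v)$. Replacing $a_t$ by $-a_t$ handles the point $(g,0,-1)$. When $\zeta_t=0$, we have $G_t=G_{t-1}$ and there is nothing to check.

Finally, $\eta_t$ is an independent fair sign. This proves (6), and in particular $G_t$ is standard Gaussian. ∎

### A.2 Proof of Lemma 7.2

We first note a Markov property. The law of $(J_t,\zeta_t,\eta_t)$ given $\mathcal F_{t-1}$ depends only on $G_{t-1}$. Thus $\mathcal F_t$ and $\mathcal B_t$ are conditionally independent given $G_t$. Since $G_t$ is $\mathcal B_t$-measurable, the law of $(J_t,\zeta_t,\eta_t)$ given $\mathcal B_t$ depends only on $G_t$.

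If $w_t=0$, then $u_t=0$ and $\zeta_t$ is an independent fair sign. If $w_t\ge1/4$, then $\zeta_t=0$. In both cases $\Xi_t=0$ satisfies every claim.

Assume now that $0<w_t<1/4$, and drop the index $t$ where possible. Then $q=4w$. Let $u'=a^\top G_t=u+8w\zeta$, and define
$$b(u)=p^+(u)-p^-(u),$$
$$c(u)=\tfrac12p^+(u)\,[b(u+8w)-b(u)]+\tfrac12p^-(u)\,[b(u-8w)-b(u)].$$
The function $b$ is nonincreasing and $\frac12$-Lipschitz, with $b(0)=0$. Therefore
$$-2w\,p^+(u)\le c(u)\le2w\,p^-(u).\tag{7}$$
Set
$$\Xi=\begin{cases}-\tfrac12\big(b(u)+b(u')\big),&J=0,\\[2pt] \dfrac{1-q}{q}\,c(u),&J=1.\end{cases}$$
The substitution in (6) swaps $u$ and $u'$, and $u=u'$ when $J=1$. It therefore leaves $\Xi$ unchanged and sends $D$ to $-\widetilde D$.

**Part (i).** Given $\mathcal F_{t-1}$ and $J=0$, the mean of $\zeta$ is $b(u)$ and the mean of $b(u')$ is $b(u)+2c(u)$. Hence
$$\mathbb E[D\mid\mathcal F_{t-1}]=-(1-q)\,c(u)+q\cdot\frac{1-q}q\,c(u)=0.$$
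By (6), $\mathbb E[\widetilde D\mid G_t]=0$. The Markov property then gives $\mathbb E[\widetilde D\mid\mathcal B_t]=0$.

**Part (ii).** By (6), $\mathbb E[\zeta\Xi]=0$. Both second moments therefore equal $\mathbb E\zeta^2+\mathbb E\Xi^2$, and $\mathbb E\zeta^2\le1-4w$.

Both $u$ and $u'$ are $\mathcal N(0,8w)$, so $\mathbb Eb(u)^2=\mathbb Eb(u')^2\le2w$. On $J=1$, inequality (7) gives $|\Xi|\le\frac12$. Thus $\mathbb E\Xi^2\le2w+q/4=3w$, and the total is at most $1-w$.

By (4), the conditional probability of $\zeta=0$ is at most $q+2w=6w$.

**Part (iii).** On $J=0$,
$$|D+b(u)|=\big|\zeta+\tfrac12(b(u)-b(u'))\big|\le1+2w.$$
On $J=1$, inequality (7) gives $D\in[-p^+(u)/2,\ p^-(u)/2]$, and so $|D+b(u)|\le1$. Thus $D$ lies in the interval of half-length $1+2w$ centered at $-b(u)$. When $\zeta=0$, either $D=-b(u)$ or $|D|\le\frac12$. ∎

### A.3 Proof of Lemma 7.3

We use two identities for $M\succeq0$, which follow from the matrix determinant lemma and a Schur complement:
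$$\frac{\mathrm{pdet}(M+vv^\top)}{\mathrm{pdet}\,M}=\begin{cases}1+v^\top M^+v,&v\in\mathrm{range}(M),\\ \mathrm{dist}(v,\mathrm{range}(M))^2,&\text{otherwise.}\end{cases}\tag{8}$$
In the first case, the ratio also equals $(1-v^\top(M+vv^\top)^+v)^{-1}$.

**Part (i).** Write $m=m(X)$. If $m=0$, all covariates and weights vanish, so assume $m\ge1$.

Start with $k$ empty lists, and process in order the indices with $w_t>k^{-1/2}$. Append $t$ to any list $\mathcal I$ for which $x_tx_t^\top\not\preceq\sum_{s\in\mathcal I}x_sx_s^\top$.

Such a list exists. Otherwise, summing over the $k$ lists and using that every listed weight exceeds $k^{-1/2}$ gives $\sqrt k\,x_tx_t^\top\preceq B_t$. Evaluating both quadratic forms at $B_t^+x_t$ gives $\sqrt k\,w_t^2\le w_t$, a contradiction. Each list is eluding, so the lists hold at most $km$ indices.

For $i>m$, apply this count with $k=\lceil i/m\rceil-1$. The $i$-th largest weight is then at most $\sqrt{m/(i-m)}$. Since $m\le n$,
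$$\sum_tw_t\le m+\sum_{j=1}^{n-m}\sqrt{m/j}\le3\sqrt{nm}.$$

**Part (ii).** Let $v_1,\dots,v_k$ be an eluding sequence of integer vectors with entries of magnitude at most $N$. Put $M_j=\sum_{i\le j}v_iv_i^\top$.

If the rank does not increase at step $j$, then $v_j^\top M_{j-1}^+v_j>1$, and the pseudodeterminant at least doubles. The rank increases at most $d$ times. The squared distances in (8) at those steps multiply to the Gram determinant of linearly independent integer vectors, which is at least one. Hence
$$2^{k-d}\le\mathrm{pdet}\,M_k\le\det(I+M_k)\le(1+kN^2)^d,$$
where the last step uses AM–GM and $\mathrm{tr}\,M_k\le kdN^2$.

With $y=k/d$, this gives $y\le\log_2(4dN^2)+\log_2y$. Since $\log_2y\le1+y/2$, we conclude that $y\le2\log_2(8dN^2)$.

**Part (iii).** Put $\tau_t=x_t^\top\Sigma_t^+x_t$. The matrices $B_t\preceq\Sigma_t$ have the same range, so $\tau_t\le w_t$. Let $\delta_t$ be the increment of $\log(\mathrm{pdet}\,B_t/\mathrm{pdet}\,\Sigma_t)$ at time $t$. Then $\sum_t\delta_t\le0$.

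If the rank increases at time $t$, then $w_t=\tau_t=1$ and $\delta_t=0$. Otherwise, (3) and (8) give
$$\delta_t=\log\frac{1-\tau_t}{1-w_t^2}.$$
For $\tau_t\le\frac12$, this is at least $w_t^2-2\tau_t$. For $\tau_t>\frac12$, we have $1-w_t^2\le2(1-\tau_t)$, so $\delta_t\ge-\log2\ge w_t^2-4\tau_t$.

In every case $w_t^2\le\delta_t+4\tau_t$. Summing over $t$ finishes the proof. ∎

## B. Regret Upper Bound

Fix $\mu$ and $\beta$. Put $r=\mu-X\beta$, $\gamma=A_n^\top\beta$ and $K_t=\eta_t\mathbf 1\{\zeta_t=0\}$.

We have $z_t=\zeta_t+K_t$ and $\zeta_t=\frac12(D_t+\widetilde D_t)$. By Lemma 7.1, $\sum_t\zeta_tx_t^\top\beta=\gamma^\top(G_n-G_0)$. Therefore
$$z^\top\mu=\tfrac12(Y+\widetilde Y),\tag{9}$$
where
$$Y=-2\gamma^\top G_0+\sum_t(r_tD_t+\mu_tK_t),\qquad \widetilde Y=2\gamma^\top G_n+\sum_t(r_t\widetilde D_t+\mu_tK_t).$$

The summands of $Y$ are martingale differences for $(\mathcal F_t)$, and its first term is $\mathcal F_0$-measurable. The same holds for $\widetilde Y$ in reverse time with $(\mathcal B_t)$. By (6), the conditional law of $-(r_t\widetilde D_t+\mu_tK_t)$ given $G_t=g$ equals that of $r_tD_t+\mu_tK_t$ given $G_{t-1}=g$. Each bound below for $Y$ therefore also holds for $\widetilde Y$.

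The Gaussian terms have variance
$$4\|\gamma\|_2^2=\frac12\sum_tw_t(\mu_t-r_t)^2\le\sum_tw_t(\mu_t^2+r_t^2).\tag{10}$$

### B.1 Proof of Theorem 6.1

By (6), $\mathbb Ez_t=0$. Since $\eta_t$ is independent of $(D_t,\zeta_t)$, we have $\mathbb E[D_tK_t]=0$. Orthogonality of martingale differences, Lemma 7.2 and (10) give
$$\mathbb EY^2\le\sum_t\Big[w_t(\mu_t^2+r_t^2)+(1-w_t)r_t^2+6w_t\mu_t^2\Big]=\|r\|_2^2+7\sum_tw_t\mu_t^2.$$
By (9) and convexity, $\mathbb E(z^\top\mu)^2$ satisfies the same bound. Minimizing over $\beta$ proves (5).

Parts (a) and (b) follow from Lemma 7.3(i)–(ii) and $m(X)\le n$. Part (c) follows from Cauchy–Schwarz and Lemma 7.3(iii).

For (d), note that $\sum_{s\le t}x_s^\top\Sigma_t^+x_s=\mathrm{rank}\,\Sigma_t$. Exchangeability gives $\mathbb E[x_t^\top\Sigma_t^+x_t]\le\min\{1,d/t\}$, and so $\mathbb E\Gamma\le d\log(en/d)$. Part (c) gives $\mathrm{Reg}(X)\le14\sqrt{n\Gamma}$, and Jensen's inequality completes the proof. ∎

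### B.2 Proof of Theorem 6.3

Let $|\lambda|\le1$, and suppose first that $w_t<1/4$. Write $\mathbb E_t$ for expectation given $\mathcal F_{t-1}$. Averaging over $\eta_t$ gives
$$\mathbb E_te^{\lambda(r_tD_t+\mu_tK_t)}=\mathbb E_te^{\lambda r_tD_t}+(\cosh(\lambda\mu_t)-1)\,\mathbb E_t\big[e^{\lambda r_tD_t}\mathbf 1\{\zeta_t=0\}\big].$$
By Hoeffding's lemma and Lemma 7.2(iii), the first term is at most $\exp(\lambda^2r_t^2(1+5w_t)/2)$. Here we used $(1+2w_t)^2\le1+5w_t$.

For the second term, use $\cosh y-1\le0.55y^2$ on $[-1,1]$ and $e^{|y|}\le e^{(1+y^2)/2}$. Lemma 7.2(ii)–(iii) then bounds it by $5.5\,w_t\lambda^2\mu_t^2\,e^{\lambda^2r_t^2/2}$. Consequently,
$$\mathbb E_te^{\lambda(r_tD_t+\mu_tK_t)}\le\exp\Big(\frac{\lambda^2}2\big[(1+5w_t)r_t^2+11w_t\mu_t^2\big]\Big).$$
This also holds for $w_t\ge1/4$, where $D_t=0$ and $K_t=\eta_t$.

Iterating and using (10) yields $\mathbb Ee^{\lambda Y}\le e^{\lambda^2V/2}$. By (9) and convexity, $\mathbb Ee^{\lambda z^\top\mu}\le e^{\lambda^2V/2}$. Apply Markov's inequality to each tail with $|\lambda|=\min\{1,\sqrt{2L/V}\}$. ∎

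## C. Lower Bound

We draw $X$ at random and compare two distributions of outcomes. The first penalizes a design that balances too little, and the second penalizes a design that balances too much.

**Hard Instance.** We use the familiar device of revealing a real parameter one binary digit at a time. Let $k=1+\lfloor\log_2N\rfloor$. For $p\le\lfloor d/2\rfloor$ and $i\le k$, draw independent fair signs $\varepsilon_{p,i}$. On coordinates $2p-1$ and $2p$, define for $j\le k$
$$v_{p,j}=\Big(2^{j-1},\ -\sum_{i<j}2^{j-1-i}\varepsilon_{p,i}\Big),\qquad \beta=\Big(\sum_{i\le k}2^{-i}\varepsilon_{p,i},\ 1\Big).$$
The other coordinates of $v_{p,j}$ are zero. Its entries are integers of magnitude at most $N$, and
$$v_{p,j}^\top\beta=\sum_{i=j}^k2^{j-1-i}\varepsilon_{p,i}\in[-1,1].\tag{11}$$

Let $\ell=2\lfloor\frac12\sqrt{n/m}\rfloor$. Then $\ell\ge2$ is even, $m\ell^2\le n$, and $m\ell\ge\frac12\sqrt{nm}$.

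Take the first $m$ vectors $v_{p,j}$ in lexicographic order. Present each as a *block* of $T_{p,j}$ consecutive *runs*, where a run consists of $\ell$ copies of the vector. The $T_{p,j}$ are independent and uniform on $[\ell]$. Pad the sequence to length $n$ with units having $x_t=0$ and $\mu_t=0$. An eluding sequence contains no zero or repeated vector, so $m(X)\le m$.

Let $Z_{p,j}$ be the sum of the assignments in block $(p,j)$, with $Z_{p,j}=0$ for unused vectors. Put $\Phi=\sum_{p,j}\mathbb EZ_{p,j}^2$.

**Linear Outcomes.** Take $\mu=X\beta$. Then $\|\mu\|_\infty\le1$ and $\mathrm{RSS}(\mu)=0$. By (11),
$$z^\top\mu=\sum_{p,i}\varepsilon_{p,i}W_{p,i},\qquad W_{p,i}=\sum_{j\le i}2^{j-1-i}Z_{p,j}.$$
The design is sequential, so $W_{p,i}$ depends only on the block lengths, the design's randomness, and the signs preceding $(p,i)$. The summands are therefore orthogonal.

With $W_{p,0}=0$, we have $Z_{p,i}=2W_{p,i}-W_{p,i-1}$. Hence $\sum Z_{p,i}^2\le9\sum W_{p,i}^2$, and
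$$\mathbb E\,\mathrm{Reg}(X)\ge\sum_{p,i}\mathbb EW_{p,i}^2\ge\Phi/9.\tag{12}$$

**Imbalance within Runs.** Fix a block with $T$ runs. Let $P_i$ be the sum of the assignments in its first $i$ runs, with $P_0=0$.

Conditional on $T\ge i$, the law of $P_i$ does not depend on $T$, because the design has not yet seen where the block ends. Set $s_i=\mathbb E[P_i^2\mid T\ge i]$. Then $\mathbb EP_T^2=\ell^{-1}\sum_is_i$, and
$$\mathbb E\sum_{i\le T}(P_i-P_{i-1})^2\le4\,\mathbb E\sum_{i\le T}P_i^2\le4\sum_is_i=4\ell\,\mathbb EP_T^2.$$
Write $\Delta_R$ for the sum of the assignments in run $R$. Summing over blocks gives
$$\mathbb E\sum_R\Delta_R^2\le4\ell\,\Phi.\tag{13}$$

**Oscillating Outcomes.** Independently on each run, draw $\mu$ uniformly from the sign vectors with sum zero. Distinct entries in a run have covariance $-1/(\ell-1)$. Since $\mathrm{RSS}(\mu)\le\|\mu\|_2^2$,
$$\mathbb E\big[(z^\top\mu)^2-\mathrm{RSS}(\mu)\mid X,z\big]\ge\sum_R\frac{\ell-\Delta_R^2}{\ell-1}.$$
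The expected number of runs is at least $m\ell/2$. By (13),
$$\mathbb E\,\mathrm{Reg}(X)\ge\frac{\ell}{\ell-1}\Big(\frac{m\ell}2-4\Phi\Big).\tag{14}$$

**Proof of Theorem 6.4.** If $\Phi\le m\ell/16$, then (14) is at least $m\ell/4$. Otherwise (12) is at least $m\ell/144$. In either case, some realization of $X$ has regret at least $m\ell/144\ge\sqrt{nm}/288$. ∎

## D. Offline Designs

We use a walk in the cube that freezes coordinates at the boundary, as in Deville and Tillé (2004), Lovett and Meka (2015) and Abbasi-Zadeh et al. (2020). We choose its covariance so that every unfrozen coordinate moves at unit speed.

**Proof of Theorem 6.5.** For $U\subseteq[n]$, let $I_U$ be the coordinate projection onto $U$. Let $\Pi_U$ project onto the column space of $I_UX$, and set
$$C_U=I_U-\Pi_U+\mathrm{diag}\big((\Pi_U)_{11},\dots,(\Pi_U)_{nn}\big).$$
This matrix is positive semidefinite. Its diagonal is one on $U$ and zero elsewhere.

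Start at $Z(0)=0$, and let $U(s)=\{t:|Z_t(s)|<1\}$. Run a Brownian motion with covariance $C_{U(s)}$, updating the covariance whenever a coordinate reaches $\pm1$. There are at most $n$ updates.

Each coordinate is a standard Brownian motion stopped at its exit time $\theta_t$ from $(-1,1)$. The standard exit-time identities give $\mathbb E\theta_t=1$ and $\mathbb Ee^{\theta_t/2}=1/\cos1<2$. Hence $\mathbb E|U(s)|\le2ne^{-s/2}$, and $z=Z(\infty)$ is a mean-zero sign vector.

Let $\|\mu\|_\infty\le1$ and $r=(I-\Pi)\mu$. The quantity $\mu^\top(I_U-\Pi_U)\mu$ is the least-squares loss on the units in $U$, so it is at most $\sum_{t\in U}r_t^2$. Also $\mathrm{tr}\,\Pi_U\le\min\{d,|U|\}$. The Itô isometry gives
$$\begin{aligned}
\mathbb E(z^\top\mu)^2&=\int_0^\infty\mathbb E\big[\mu^\top C_{U(s)}\mu\big]\,ds\\
&\le\sum_tr_t^2\,\mathbb E\theta_t+\int_0^\infty\min\{d,2ne^{-s/2}\}\,ds\\
&=\mathrm{RSS}(\mu)+2d\log(2en/d).
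\end{aligned}$$

For the lower bound, let the first $d$ rows of $X$ be the standard basis and the other rows be zero. Let $\mu$ have independent fair signs in its first $d$ entries and zeros elsewhere. Then $\mathrm{RSS}(\mu)=0$, and the average of $(z^\top\mu)^2$ over $\mu$ equals $d$ for every $z$. ∎
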